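# MINIMUM PRINCIPLES FOR ILL-POSED PROBLEMS WITH NONCOMMUTING OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $Ax=h$ under a prescribed bound $\|Bx\|\le\beta$, where $A$ and $B$ are self-adjoint and positive definite, and $A$ and $B^{-1}$ are bounded. J. N. Franklin proved that if $A$ and $B$ commute, the approximation $\hat x=(A+\lambda B)^{-1}h$ is about as accurate in norm as K. Miller's least-squares solution. Here commutativity is removed. The worst-case error of $\hat x$ is bounded in terms of an integral of the modulus of stability. For every normalized ill-posed modulus, some pair $A,B$ attains the bound within an absolute factor. Hölder stability with exponent $\theta<1$ guarantees the exponent $2\theta-1$ if $\theta>1/2$, a logarithmic rate if $\theta=1/2$, and no rate if $\theta<1/2$. Sharp rates are also found when $A\le CB^{-s}$ and $\theta\le1/(1+s)$. Examples are constructed for Tikhonov's Sobolev bound.

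**1. Introduction.** Our subject is the equation

$$Ax=h\tag{1.1}$$

in a Hilbert space $H$, where $A$ is bounded and self-adjoint, and $(Ax,x)>0$ for $x\ne0$. The inverse of $A$ may be unbounded. What is known about the true solution $x^0$ is that

$$\|Ax^0-h\|\le\varepsilon,\qquad \|Bx^0\|\le\beta .\tag{1.2}$$

The operator $B$ is self-adjoint and positive definite. It may be unbounded, but $B^{-1}$ is bounded. These assumptions hold throughout, and we write $\lambda=\varepsilon/\beta$.

The accuracy that (1.2) permits is measured by the *modulus of stability*

$$\mathcal M(\varepsilon,\beta)=\sup\{\|x\|:\ \|Ax\|\le\varepsilon,\ \|Bx\|\le\beta\}.\tag{1.3}$$

K. Miller [9] minimized $\|Ax-h\|^2+\lambda^2\|Bx\|^2$. He gave the minimizer an error bound $\mathcal M_1$ satisfying $\mathcal M\le\mathcal M_1\le\sqrt2\,\mathcal M$.

J. N. Franklin [4] instead minimized $(Ax,x)-2\operatorname{Re}(h,x)+\lambda(Bx,x)$, which gives

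$$\hat x=(A+\lambda B)^{-1}h.\tag{1.4}$$

This avoids squaring the operators. For $B=I$ it is the method of M. M. Lavrentiev [8]. Franklin gave $\hat x$ an error bound $\mathcal N_1$. His Theorem 2 states that $\mathcal M_1\le\mathcal N_1$, and that for errors measured in the norm of $H$,

$$\mathcal N_1\le\sqrt2\,\mathcal M_1\qquad\text{if $A$ and $B$ commute.}\tag{1.5}$$

He showed with two $2\times2$ matrices that (1.5) can fail otherwise, but he gave no inequality to take its place.

The closest later work known to us is that of S. George and M. T. Nair [5], [6] on simplified regularization in Hilbert scales. There commutativity is replaced by a two-sided condition, which in our notation reads

$$c\|B^{-s}x\|\le\|Ax\|\le C\|B^{-s}x\|,\tag{1.6}$$

and errors of optimal order are obtained. Nair and U. Tautenhahn [11] treat Lavrentiev's method when the prescribed bound is defined by a function of $A$. For least squares no such structure is needed: a stability estimate alone gives the optimal order. See [9], [10], and, for nonlinear problems, H. Egger and B. Hofmann [3].

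We shall determine what a stability estimate implies for (1.4). Scale the operators so that $\|A\|\le1$ and $\|B^{-1}\|=1$. With no further assumption, we prove

$$\mathcal N_1(\varepsilon,1)\le36\left(\int_\varepsilon^1\frac{dt}{\mathcal M(t,1)^2}\right)^{-1}\qquad(0<\varepsilon<1).\tag{1.7}$$

This comes from Theorem 1, which gives a stronger bound when something is known about the angles between the spectral subspaces of $A$ and $B$. Theorem 1 covers commuting operators, and also operators satisfying a one-sided condition $A\le g(B)/4$ with $g$ decreasing. Theorem 2 extends (1.5) without loss in the constant.

Theorem 3 shows that Theorem 1 is sharp, within an absolute factor, for every normalized modulus and every compatible $g$. No other choice of the parameter in (1.4) reduces the worst-case error by more than a fixed factor. It follows that a normalized modulus guarantees uniform convergence of $\hat x$ for all pairs $A,B$ exactly when the integral in (1.7) diverges at zero.

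Theorems 4 and 5 deal with Hölder stability. Suppose $A\le CB^{-s}$ with $s\ge0$, and put $\theta_0=1/(1+s)$. If $\mathcal M(\varepsilon,1)=O(\varepsilon^\theta)$, where $0<\theta\le\theta_0$ and $\theta<1$, the best rate that can be guaranteed for $\hat x$ is

$$\varepsilon^{2\theta-\theta_0}\ \ \text{if }\theta>\theta_0/2,\qquad \frac1{\log(1/\varepsilon)}\ \ \text{if }\theta=\theta_0/2,\qquad\text{none if }\theta<\theta_0/2 .\tag{1.8}$$

Condition (1.6) belongs to the endpoint $\theta=\theta_0$.

Some of our tools are classical. The angle in § 2 is that of Friedrichs; see [2]. Splitting a vector at each spectral level and integrating over the levels is the idea of the $K$-method of interpolation, and dyadic discretization as in § 4 is customary in that theory; see [1].

**2. Error estimates.** Vectors to which $B$ is applied are understood to lie in its domain. Define

$$m(\lambda)=\inf_{\|x\|=1}\big(\|Ax\|^2+\lambda^2\|Bx\|^2\big)^{1/2},\qquad \nu(\lambda)=\inf_{\|x\|=1}\big((A+\lambda B)x,x\big).\tag{2.1}$$

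The bounds of Miller and Franklin are then

$$\mathcal M_1(\varepsilon,\beta)=\frac{\sqrt2\,\varepsilon}{m(\lambda)},\qquad \mathcal N_1(\varepsilon,\beta)=\frac{2\varepsilon}{\nu(\lambda)};\tag{2.2}$$

see [4, (3.12), (3.13)]. The function $\nu$ is concave, hence continuous, and $\nu(\lambda)/\lambda$ is nonincreasing. The function $\mathcal M$ is nondecreasing in each variable and homogeneous of degree one, so it too is continuous.

We first check that $\mathcal N_1$ is the true worst-case error. Lower bounds for it are therefore statements about the method itself.

LEMMA 1. *With suprema taken over all $x^0,h$ satisfying (1.2),*

$$\sup\|\hat x-x^0\|=\mathcal N_1,\qquad \sup\ \inf_{\alpha>0}\|(A+\alpha B)^{-1}h-x^0\|\ge\tfrac12\mathcal N_1 .\tag{2.3}$$

*Proof.* We have $(A+\lambda B)(\hat x-x^0)=h-Ax^0-\lambda Bx^0$. This gives Franklin's estimate $\|\hat x-x^0\|\le2\varepsilon/\nu(\lambda)$.

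Let $\nu'>\nu(\lambda)$, and choose a unit vector $v$ with $((A+\lambda B)v,v)\le\nu'$. Put $x^0=-\beta B^{-1}v$ and $h=Ax^0+\varepsilon v$. Then (1.2) holds, and by the Schwarz inequality

$$\|(A+\alpha B)^{-1}h-x^0\|=(\varepsilon+\alpha\beta)\|(A+\alpha B)^{-1}v\|\ge\frac{\varepsilon+\alpha\beta}{(Av,v)+\alpha(Bv,v)} .$$

For $\alpha=\lambda$ this is at least $2\varepsilon/\nu'$. For every $\alpha$ the denominator is at most $\nu'(1+\alpha/\lambda)$, so the quotient is at least $\varepsilon/\nu'$. Now let $\nu'$ decrease to $\nu(\lambda)$. $\square$

Given $\sigma,R>0$, let $P$ be the spectral projection of $A$ for $(\sigma,\infty)$, and let $Q$ be that of $B$ for $(R,\infty)$. Let $S$ be the orthogonal projection on the closure of $PH+QH$, so that $\ker S=\ker P\cap\ker Q$. We define $\gamma(\sigma,R)$ to be the largest number in $[0,1]$ such that

$$\|Px\|^2+\|Qx\|^2\ge\gamma(\sigma,R)\,\|Sx\|^2\qquad(x\in H).\tag{2.4}$$

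This number measures the angle between $PH$ and $QH$.

In what follows, $g$ denotes a continuous, positive, nonincreasing function on $[0,\infty)$. We say that $g$ *separates* $A$ and $B$ if $\gamma(g(R),R)\ge1/2$ for all $R>0$.

LEMMA 2. *The function $g$ separates $A$ and $B$ in each of these cases:*

(i) *$A$ and $B$ commute, in which case $\gamma\equiv1$;*

(ii) *$g$ is a constant $\ge\|A\|$;*

(iii) *$A\le g(B)/4$.*

*Proof.* In case (i) the projections commute, and $S=P+Q-PQ\le P+Q$. In case (ii), $P=0$ and $S=Q$.

In case (iii), let $\sigma=g(R)$. For $v\in QH$ we have $\sigma\|Pv\|^2\le(Av,v)\le\sigma\|v\|^2/4$. Hence, for $u\in PH$,

$$|(u,v)|\le\tfrac12\|u\|\|v\|,\qquad \|u\|^2+\|v\|^2\le2\|u+v\|^2 .$$

It follows that

$$|(x,u+v)|^2=|(Px,u)+(Qx,v)|^2\le2\big(\|Px\|^2+\|Qx\|^2\big)\|u+v\|^2 .$$

The sums $u+v$ are dense in $SH$, so (2.4) holds with the constant $1/2$. $\square$

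By (ii), every pair $A,B$ has a separating function.

**3. Comparisons.** Let $R_\lambda$ be the unique root of $g(R)=\lambda R$, and put

$$L=g(R_\lambda)=\lambda R_\lambda,\qquad W(R)=\frac1{1+\mathcal M(g(R),R)^2}.\tag{3.1}$$

Our comparison uses the quantity

$$J(\lambda)=\lambda\int_0^{R_\lambda}W(R)\,dR+L\,W(R_\lambda)+\int_{R_\lambda}^\infty W(R)\,|dg(R)| .\tag{3.2}$$

We write this as $\int W\,d\rho$. The measure $\rho$ consists of $\lambda\,dR$ to the left of $R_\lambda$, a point mass $L$ at $R_\lambda$, and $|dg|$ to the right. Each part has mass at most $L$, so $J\le3L$.

THEOREM 1. *If $g$ separates $A$ and $B$, then for all $\varepsilon,\beta>0$,*

$$\mathcal N_1(\varepsilon,\beta)\le\frac{18\,\varepsilon}{J(\lambda)} .\tag{3.3}$$

*In particular, if $\|A\|\le1$, then with no assumption on the relation between $A$ and $B$,*

$$\mathcal N_1(\varepsilon,\beta)\le18\,\beta\left(\int_\lambda^\infty\frac{dt}{t^2+\mathcal M(t,1)^2}\right)^{-1}.\tag{3.4}$$

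*Proof.* Fix $x$ in the domain of $B$. For a given $R>0$, let $\sigma=g(R)$ and form $P,Q,S$. Put

$$w=x-Sx,\qquad d=\|Sx\|,\qquad k^2=\sigma^{-2}\|A(I-P)x\|^2+R^{-2}\|B(I-Q)x\|^2 .$$

Since $Pw=0$, we have $w=(I-P)x-(I-P)Sx$. Also $\|A(I-P)\|\le\sigma$. Therefore $\|Aw\|\le\sigma(k+d)$, and in the same way $\|Bw\|\le R(k+d)$. By the definition of $\mathcal M$,

$$\|w\|\le\mathcal M(\sigma,R)(k+d).\tag{3.5}$$

Now $\|x\|^2=\|w\|^2+d^2$, and so

$$W(R)\|x\|^2\le(k+d)^2\le3\left(k^2+\tfrac12d^2\right)\le3\left(k^2+\|Px\|^2+\|Qx\|^2\right).$$

The last step uses the assumption that $g$ separates $A$ and $B$. With $\chi(u)=\min(1,u^2)$, this reads

$$W(R)\|x\|^2\le3\big(\chi(A/g(R))x,x\big)+3\big(\chi(B/R)x,x\big).\tag{3.6}$$

We shall integrate (3.6) with respect to $\rho$. For this we claim that, for $a,b>0$,

$$\int\chi(a/g(R))\,d\rho\le3a,\qquad \int\chi(b/R)\,d\rho\le3\lambda b .\tag{3.7}$$

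In the first integral substitute $u=g(R)$. The part of $\rho$ to the right of $R_\lambda$ becomes Lebesgue measure on a subinterval of $(0,L)$. The rest has mass $2L$ and lies in $u\ge L$. So the integral is at most

$$\int_0^L\chi(a/u)\,du+2L\chi(a/L).$$

This equals $2a+a^2/L$ if $a\le L$, and it equals $3L$ if $a\ge L$. In either case it is at most $3a$. For the second integral, substitute $u=\lambda R$ and $a=\lambda b$. The same argument applies with left and right exchanged.

By the spectral theorem, (3.6) and (3.7) give

$$J(\lambda)\|x\|^2\le9\big((A+\lambda B)x,x\big).$$

Thus $\nu\ge J/9$, which is (3.3).

To obtain (3.4), take $g\equiv1$, keep only the first term of (3.2), and substitute $R=1/t$. $\square$

If also $\|B^{-1}\|=1$, then $\mathcal M(t,1)\ge t\mathcal M(1,1)=t$ for $t\le1$. So (3.4) implies (1.7).

*Note 1.* If $A$ and $B$ commute, we may take $g$ to be the constant $\lambda/\mathcal M(\lambda,1)$. Then $W\ge1/2$ on $(0,R_\lambda]$, so $J\ge L$, and (3.3) gives $\mathcal N_1\le18\mathcal M$. Thus Theorem 1 contains (1.5) apart from the constant. The next theorem recovers the constant as well.

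THEOREM 2. *Suppose $\gamma(\sigma,R)\ge\gamma_0>0$ for all positive $\sigma,R$ with $\sigma+\lambda R=m(\lambda)$. Then*

$$\mathcal N_1(\varepsilon,\beta)\le\frac{\sqrt2}{\gamma_0}\,\mathcal M_1(\varepsilon,\beta).\tag{3.8}$$

*Proof.* Write $m=m(\lambda)$. Let $0<\sigma<m$ and $R=(m-\sigma)/\lambda$. If $Pw=Qw=0$, then

$$\|Aw\|^2+\lambda^2\|Bw\|^2\le\big(\sigma^2+(m-\sigma)^2\big)\|w\|^2 .$$

The coefficient is less than $m^2$, so $w=0$. Hence $S=I$, and $\|Px\|^2+\|Qx\|^2\ge\gamma_0\|x\|^2$.

Integrate this over $0<\sigma<m$. By the spectral theorem, the two terms on the left contribute at most $(Ax,x)$ and $\lambda(Bx,x)$. Therefore $\nu\ge\gamma_0m$, and (3.8) follows from (2.2). $\square$

For commuting operators $\gamma_0=1$, and (3.8) is exactly (1.5).

**4. Extremal operators.** We now show that the integral in Theorem 1 cannot be replaced by anything essentially larger.

A *normalized modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(t)=1$ for $t\ge1$, and such that

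$$\mu(t)=t/\omega(t)\quad\text{is nondecreasing, with}\quad\mu(0+)=0 .\tag{4.1}$$

Such a function is continuous, and $\omega(t)\ge t$ for $t\le1$. If $\|A\|\le1$, $\|B^{-1}\|=1$, and $A^{-1}$ is unbounded, then $\mathcal M(t,1)$ is a normalized modulus.

We call $g$ *compatible* with $\omega$ if $g=1$ on $[0,1]$ and

$$R\,\omega(g(R)/R)\ge1\qquad(R\ge1).\tag{4.2}$$

The constant $g\equiv1$ is compatible with every $\omega$. We write $J_\omega(\lambda)$ for (3.2) with $\mathcal M(\sigma,R)$ replaced by $R\,\omega(\sigma/R)$. It depends continuously on $\lambda$.

THEOREM 3. *There is an absolute constant $C$ with the following property. If $\omega$ is a normalized modulus and $g$ is compatible with it, there are operators $A,B$ on a separable Hilbert space such that*

$$B\ge I,\qquad 0<A\le g(B)/4,\qquad \omega(t)\le\mathcal M(t,1)\le C\omega(t)\quad(t>0),\tag{4.3}$$

*and, whenever $0<\varepsilon\le\beta$,*

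$$\mathcal N_1(\varepsilon,\beta)\ge\frac{\varepsilon}{100\,J_\omega(\lambda)} .\tag{4.4}$$

By (4.3), $J\le J_\omega\le C^2J$. So for this one pair, the two sides of (3.3) agree within an absolute factor for all $\lambda\le1$.

The operators will be direct sums of matrices. Each block contains a vector on which both quadratic forms are small, although $A$ and $B$ are never both too small in norm on the same vector.

We shall use the notation

$$t(R)=\frac{g(R)}R,\qquad \xi(R)=\frac1{R\,\omega(t(R))} .$$

In this section $W=\xi^2/(1+\xi^2)$, so that $J_\omega=\int W\,d\rho$. The function $t(R)$ decreases strictly to zero, and $\xi(R)\le1$ for $R\ge1$. Moreover, $R\xi=1/\omega(t(R))$ is nondecreasing in $R$, while $g\xi=\mu(t(R))$ is nonincreasing. The monotonicity of $\mu$ and $\omega$ also gives

$$\mu(t)\le\xi(R)\max\big(g(R),\,tR\big)\qquad(t,R>0).\tag{4.5}$$

For $\lambda\le1$ we have $R_\lambda\ge1$, and hence $\max(\lambda,J_\omega/3)\le L$.

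LEMMA 3. *Let $0<\lambda\le1$ and $\max(\lambda,J_\omega(\lambda)/3)\le K\le L$. There are real positive-definite matrices $A',B'$ such that*

$$B'\ge(K/\lambda)I,\qquad A'\le97\,g(B'),\tag{4.6}$$

$$\mu(t)\|y\|\le136\big(\|A'y\|+t\|B'y\|\big)\quad\text{for all $y$ and all }t>0,\tag{4.7}$$

*and the least eigenvalue of $A'+\lambda B'$ is at most $100K$.*

*Proof.* Choose the integer $n\ge0$ for which $\ell=2^{-n}L$ satisfies $K\le\ell<2K$. We select points

$$R_{-n}<\dots<R_0=R_\lambda<\dots<R_N$$

as follows. For $i\le0$, put $R_i=2^iR_\lambda$. For $i=1,\dots,n$, choose $R_i$ with $g(R_i)=2^{-i}L$. If all these points exist, put $N=n$. Otherwise let $N$ be the first index for which the choice is impossible, and take $R_N>R_{N-1}$ so large that $\mu(t(R_N))\le\ell$.

Write $g_i,t_i,\xi_i$ for the values of $g,t,\xi$ at $R_i$. Since $R_{-n}=\ell/\lambda\ge1$, every $\xi_i\le1$. In both cases we have

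$$\mu(t_N)\le\ell,\qquad g_i\ge\max(\ell,\ g_{i-1}/2)\quad(1\le i\le N).\tag{4.8}$$

Define the numbers

$$c_i=\xi_{i+1}\quad(-n\le i<0),\qquad c_i=\xi_{i-1}\quad(0<i\le N).$$

There are no such numbers if $n=0$. Sums over $i$ will omit $i=0$.

First we estimate the $c_i$. For $-n<j<N$, put $\ell_j=2^{-|j|}L$. Associate with $j$ the interval $(R_j,R_{j+1})$ if $j<0$, the point $R_0$ if $j=0$, and the interval $(R_{j-1},R_j)$ if $j>0$. These sets are disjoint, and the $j$th has $\rho$-measure $\ell_j$. On the $j$th set $\xi\ge\xi_j/2$, by the monotonicity of $R\xi$ or of $g\xi$, and so $W\ge\xi_j^2/8$ there. Therefore

$$\sum_j\ell_j\xi_j^2\le8J_\omega\le24\ell .$$

Each $\xi_j$ is used at most twice in defining the $c_i$. Also $\lambda R_i\le\ell_{i+1}$ for $i<0$, and $g_i\le\ell_{i-1}$ for $i>0$. Hence

$$\sum_{i<0}\lambda R_ic_i^2+\sum_{i>0}g_ic_i^2\le48\ell,\qquad \sum_ic_i^2\le48 .\tag{4.9}$$

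The second inequality follows from the first, because every weight is at least $\ell$.

Next we show that, for all $t>0$,

$$\mu(t)\le2\max\Big\{\ell,\ \ tR_{-n},\ \ \max_ic_i\min(g_i,tR_i)\Big\}.\tag{4.10}$$

There are four ranges of $t$; we use (4.5) and (4.8).

- If $t\ge t_{-n}$, then $\mu(t)\le tR_{-n}$.
- If $t_{i+1}\le t\le t_i$ with $i<0$, then $\mu(t)\le\xi_{i+1}tR_{i+1}=2c_itR_i$, and $tR_i\le g_i$.
- If $t_i\le t\le t_{i-1}$ with $i>0$, then $\mu(t)\le\xi_{i-1}g_{i-1}\le2c_ig_i$, and $g_i\le tR_i$.
- If $t\le t_N$, then $\mu(t)\le\ell$.

This proves (4.10).

Now take an orthonormal basis consisting of a vector $e_*$ and vectors $e_i$, where $-n\le i\le N$ and $i\ne0$. Define $z=Ty$ by

$$z_*=y_*,\qquad z_i=y_i-c_iy_* .$$

By (4.9), $\|T^{-1}\|\le1+\sqrt{48}<8$. Put

$$D=\operatorname{diag}(\ell,\ g_i),\qquad A'=T^*DT,\qquad B'=\operatorname{diag}(R_{-n},\ R_i),\tag{4.11}$$

where the first diagonal entries belong to $e_*$.

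Clearly $B'\ge R_{-n}I\ge(K/\lambda)I$. Since $\ell$ and all the $g_i$ are at most $g_{-n}$,

$$(A'y,y)=\ell|y_*|^2+\sum_ig_i|y_i-c_iy_*|^2\le97g_{-n}|y_*|^2+2\sum_ig_i|y_i|^2 .$$

This proves (4.6).

To prove (4.7), let $E=\|Dz\|+t\|B'y\|$. Both $\ell|y_*|$ and $tR_{-n}|y_*|$ are at most $E$. Since $c_iy_*=y_i-z_i$, we also have

$$c_i\min(g_i,tR_i)|y_*|\le g_i|z_i|+tR_i|y_i|\le E .$$

So (4.10) gives $\mu(t)|y_*|\le2E$. For the other coordinates, (4.5) gives $\mu(t)\le\max(g_i,tR_i)$, whence

$$\mu(t)|y_i|\le tR_i|y_i|+g_i|z_i|+\mu(t)c_i|y_*| .$$

Taking Euclidean norms and using (4.9), we find

$$\mu(t)\|y\|\le E+8\mu(t)|y_*|\le17E .$$

Since $\|Dz\|\le8\|A'y\|$, this implies (4.7).

Finally, let $y=e_*+\sum_{i<0}c_ie_i$. Then $\|y\|\ge1$ and $Ty=e_*-\sum_{i>0}c_ie_i$. By (4.9),

$$\big((A'+\lambda B')y,y\big)=2\ell+\sum_{i>0}g_ic_i^2+\sum_{i<0}\lambda R_ic_i^2\le50\ell\le100K .\qquad\square$$

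*Proof of Theorem 3.* For each rational $\lambda\in(0,1]$, take the block of Lemma 3 with $K=\max(\lambda,J_\omega/3)$. Since $J_\omega\ge\lambda\int_0^1(1+R^2)^{-1}dR\ge\lambda/2$, we have $K\le2J_\omega$.

For each rational $\tau\in(0,1]$, take also the one-dimensional block

$$A'=\mu(\tau),\qquad B'=1/\omega(\tau).\tag{4.12}$$

It satisfies (4.7), because $\mu(t)\le\max(A',tB')$. Let $R_\tau\ge1$ solve $g(R)=\tau R$. By (4.2), $1\le B'\le R_\tau$, and so $A'=\tau B'\le g(R_\tau)\le g(B')$.

Let $B$ be the direct sum of all the $B'$, and let $A$ be $1/400$ times the direct sum of all the $A'$. Then $B\ge I$ and $0<A\le g(B)/4$. Squaring (4.7) and summing over the blocks gives

$$\mu(t)^2\|y\|^2\le C_1\big(\|Ay\|^2+t^2\|By\|^2\big)$$

with an absolute constant $C_1$. Hence $\mathcal M(t,1)\le\sqrt{2C_1}\,\omega(t)$.

A vector of length $\omega(\tau)$ in the block (4.12) shows that $\mathcal M(\tau,1)\ge\omega(\tau)$. By continuity and monotonicity this holds for all $\tau>0$, and (4.3) is proved.

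By Lemma 3, $\nu(\lambda)\le200J_\omega(\lambda)$ for rational $\lambda\le1$. By continuity this holds for all $\lambda\le1$, which is (4.4). $\square$

COROLLARY. *Let $\omega$ be a normalized modulus, and consider all pairs with $\|A\|\le1$, $B\ge I$, and $\mathcal M(t,1)=O(\omega(t))$.*

(i) *$\mathcal N_1(\varepsilon,1)\to0$ as $\varepsilon\to0$ for every such pair if and only if*

$$\int_0^1\frac{dt}{\omega(t)^2}=\infty .\tag{4.13}$$

(ii) *If $\omega(0+)=0$, then for some such pair $\mathcal N_1(\varepsilon,1)/\mathcal M_1(\varepsilon,1)\to\infty$ as $\varepsilon\to0$.*

*Proof.* The sufficiency of (4.13) follows from (3.4), since $t\le\omega(t)$ for $t\le1$. For the rest, use the pair of Theorem 3 with $g\equiv1$. Here

$$\frac{J_\omega(\lambda)}\lambda=\frac{\lambda}{\lambda^2+\omega(\lambda)^2}+\int_\lambda^\infty\frac{dt}{t^2+\omega(t)^2}\le\int_0^\infty\frac{dt}{t^2+\omega(t)^2}.\tag{4.14}$$

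If (4.13) fails, this is bounded, and (4.4) keeps $\mathcal N_1(\varepsilon,1)$ away from zero.

For (ii), fix $\delta>0$. If $\lambda\le t\le\delta$, then $\omega(t)\ge\max(\omega(\lambda),\,t/\mu(\delta))$. Splitting the middle integral of (4.14) at $\delta$, we obtain for $\lambda<\delta$

$$\frac{\omega(\lambda)J_\omega(\lambda)}{\lambda}\le\mu(\lambda)+2\mu(\delta)+\frac{\omega(\lambda)}\delta .$$

Let $\lambda\to0$ and then $\delta\to0$. The left side tends to zero, and (ii) follows from (4.3) and (4.4). $\square$

Thus, for an ill-posed problem with $\mathcal M(0+,1)=0$, no condition on the order of the modulus alone can replace commutativity in (1.5).

**5. Hölder stability.** For the rest of the paper we fix $s\ge0$ and $\theta$ with

$$\theta_0=\frac1{1+s},\qquad 0<\theta\le\theta_0,\qquad\theta<1 .\tag{5.1}$$

Constants may now depend on $s$, $\theta$, and the constants in the hypotheses. The sign $\asymp$ means that a ratio lies between two positive constants.

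THEOREM 4. *Suppose $B\ge I$, $A\le C_0B^{-s}$, and $\mathcal M(t,1)\le C_0t^\theta$ for $0<t\le1$. Then, as $\varepsilon\to0$,*

$$\mathcal N_1(\varepsilon,1)=\begin{cases}O(\varepsilon^{2\theta-\theta_0})&\text{if }\theta>\theta_0/2,\\[2pt] O\big(1/\log(1/\varepsilon)\big)&\text{if }\theta=\theta_0/2.\end{cases}\tag{5.2}$$

*If $\theta<\theta_0/2$, there is a pair satisfying these hypotheses, for some $C_0$, such that $\mathcal N_1(\varepsilon,1)$ does not tend to zero.*

*Proof.* Put

$$g(R)=\max(1,R)^{-s},\qquad\omega(t)=\min(1,t)^\theta .\tag{5.3}$$

For $R\ge1$ we have $R\,\omega(g(R)/R)=R^{1-\theta/\theta_0}\ge1$. So $g$ is compatible with $\omega$, and the integrand of $J_\omega$ is $\asymp R^{2\theta/\theta_0-2}$ and nonincreasing for $R\ge1$.

For $\lambda\le1$ we have $R_\lambda=\lambda^{-\theta_0}$, and the third term of $J_\omega$ is at most the second. Hence, for $\lambda\le1/2$,

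$$\frac{J_\omega(\lambda)}\lambda\asymp1+\int_1^{R_\lambda}R^{2\theta/\theta_0-2}\,dR+R_\lambda^{2\theta/\theta_0-1}\asymp\begin{cases}\lambda^{\theta_0-2\theta}&(\theta>\theta_0/2),\\ \log(1/\lambda)&(\theta=\theta_0/2),\\ 1&(\theta<\theta_0/2).\end{cases}\tag{5.4}$$

Dividing $A$ by $4C_0$ changes $\mathcal M$ and $\mathcal N_1$ only by bounded factors. We may therefore assume $A\le g(B)/4$ and $\mathcal M(t,1)\le C\omega(t)$, with $C\ge1$. Then $g$ separates $A$ and $B$, and $J\ge J_\omega/C^2$. Theorem 1 and (5.4) give (5.2). The last assertion follows from Theorem 3 and (5.4). $\square$

*Note 2.* For $s=0$ the hypothesis $A\le C_0B^{-s}$ says only that $A$ is bounded. The exponent in (5.2) is then $2\theta-1$.

*Note 3.* Suppose (1.6) holds with $s>0$. The Löwner–Heinz inequality [7] states that the square root preserves the order of positive operators, so $A\le CB^{-s}$. The inequality $\|x\|\le\|B^{-s}x\|^{\theta_0}\|Bx\|^{1-\theta_0}$ gives $\mathcal M(t,1)=O(t^{\theta_0})$. Theorem 4 then yields $O(\varepsilon^{\theta_0})$, the known rate under (1.6).

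Theorem 4 obtains this rate without assuming any lower bound for $A$ by a power of $B$. Below the endpoint, the loss $\theta_0-\theta$ in the exponent for least squares is doubled for $\hat x$.

**6. Fredholm equations.** In Theorem 3 we were free to choose $B$. We now show that the rates (1.8) are already sharp for the bound of A. N. Tikhonov [12],

$$\int_0^1\big(x(u)^2+x'(u)^2\big)\,du\le\beta^2 .\tag{6.1}$$

As in [4], this is $\|B_0x\|\le\beta$ in the real space $L^2(0,1)$, where

$$B_0\varphi_j=\big(1+(j-1)^2\pi^2\big)^{1/2}\varphi_j\qquad(j=1,2,\dots)\tag{6.2}$$

and $\varphi_j$ is the normalized multiple of $\cos(j-1)\pi u$.

THEOREM 5. *Assume (5.1), and let $\psi(\varepsilon)>0$ be any function tending to zero with $\varepsilon$. There is a positive-definite operator $A\le B_0^{-s}$ such that the pair $A,B_0$ has $\mathcal M(t,1)\asymp t^\theta$ for $0<t\le1$, and, for some $c>0$ and all small $\varepsilon$,*

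$$\mathcal N_1(\varepsilon,1)\ge\begin{cases}c\,\varepsilon^{2\theta-\theta_0}&\text{if }\theta>\theta_0/2,\\ c/\log(1/\varepsilon)&\text{if }\theta=\theta_0/2,\\ \psi(\varepsilon)&\text{if }\theta<\theta_0/2.\end{cases}\tag{6.3}$$

*If $s>1$, then $A$ is an integral operator with a continuous symmetric kernel.*

*Proof.* Use $g$ and $\omega$ from (5.3). We choose a decreasing sequence $\lambda_k$, $k\ge1$, according to the three cases.

- If $\theta>\theta_0/2$, let $\lambda_k=2^{-k/(2\theta-\theta_0)}$.
- If $\theta=\theta_0/2$, let $\lambda_k=\exp(-2^k/\theta_0)$.
- If $\theta<\theta_0/2$, take $\lambda_k\le2^{-k/\theta_0}$ so small that $\psi(\varepsilon)\le4^{-k}$ for $\varepsilon\le\lambda_k$.

In each case $R_{\lambda_k}\ge2^k$, and $J_\omega(\lambda_k)\le C2^k\lambda_k$ by (5.4). We may therefore apply Lemma 3 with

$$\lambda=\lambda_k,\qquad K=\max\big(2^k\lambda_k,\ J_\omega(\lambda_k)/3\big)\le C2^k\lambda_k .$$

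To these blocks add the blocks (4.12) for $\tau=1,\frac12,\frac14,\dots$. Add also the one-dimensional blocks $A'=j^{-s}$, $B'=j$ for $j=1,2,\dots$, which satisfy (4.7) by (4.5). Form $A$ and $B$ from all these blocks as in the proof of Theorem 3. The argument given there shows that

$$A\le B^{-s},\qquad \tfrac12\omega(t)\le\mathcal M(t,1)\le C\omega(t),\qquad \nu(\lambda_k)\le C2^k\lambda_k .$$

Since $\nu(\lambda)/\lambda$ is nonincreasing,

$$\mathcal N_1(\varepsilon,1)\ge c\,2^{-k}\qquad(\lambda_{k+1}\le\varepsilon\le\lambda_k).\tag{6.4}$$

It remains to replace $B$ by $B_0$. For $R\ge1$, we count the eigenvalues of $B$ that are at most $R$.

The eigenvalues in the $k$th block from Lemma 3 are at least $2^k$, so at most $\log_2R$ of these blocks contribute. Within a block, successive points $R_i$ have ratio $2$ to the left of $R_0$. To the right they have ratio $2^{1/s}$ if $s>0$, and there is at most one of them if $s=0$. So each block contributes $O(1+\log R)$ eigenvalues.

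The blocks (4.12) contribute $O(1+\log R)$ in all, and the last family contributes $\lfloor R\rfloor$. The total thus lies between $\lfloor R\rfloor$ and $CR$. Consequently the $j$th eigenvalue of $B$, counted in increasing order with multiplicity, is $\asymp j$.

Identify the $j$th eigenvector of $B$ with $\varphi_j$. Then $B$ and $B_0$ are diagonal in the same basis and have comparable eigenvalues. Replacing $B$ by $B_0$ changes $\mathcal M$ and $\mathcal N_1$ only by bounded factors. After dividing $A$ by a constant, we also have $A\le B_0^{-s}$. So (6.4) holds for the pair $A,B_0$, and by the choice of $\lambda_k$ it implies (6.3).

Finally, let $s>1$. Write $A=B_0^{-s/2}GB_0^{-s/2}$ with $0\le G\le I$, and put

$$f_u=\sum_j\varphi_j(u)\,B_0^{-s/2}\varphi_j .$$

Because $\sum j^{-s}<\infty$, the series converges in $L^2$ uniformly in $u$. So $f_u$ depends continuously on $u$, and $(B_0^{-s/2}x)(u)=(x,f_u)$. Therefore $A$ has the continuous symmetric kernel $A(u,v)=(Gf_v,f_u)$. $\square$

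*Example.* Take $s=2$ and $\theta=1/7$, so that $\theta<\theta_0/2=1/6$. Theorem 5 gives a Fredholm equation

$$\int_0^1A(u,v)\,x(v)\,dv=h(u)\qquad(0<u<1)$$

with a continuous, positive-definite kernel. Under the bound (6.1) with $\beta=1$, the least-squares solution has error $O(\varepsilon^{1/7})$. But the kernel can be chosen so that the worst-case error of $\hat x$ exceeds any preassigned function tending to zero, for all small $\varepsilon$. By Lemma 1, this remains true even if the parameter in (1.4) is chosen with knowledge of the true solution.
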